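# Tighter Bounds and Randomized Last-Bit Error Detection for Reduced Precision Checking

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Reduced precision checking (RPC) protects a floating point unit that has n fraction bits with a checker that has only k. Zhang, Nathan, and Sorin confined the error-free discrepancy between the two units to [−1,1] for addition and subtraction, and to [−1,3] for multiplication, division, and square root. Under the same assumptions (normal numbers, rounding to nearest), we give a checker with ranges [0,1] and [0,3]. No shorter ranges are possible for 4 ≤ k ≤ n−3.*

*We then show that k-bit arithmetic can check all n bits, if the checker may read whole operands and holds a random prime that is independent of the error. For 2 log₂(n+2) ≤ k ≤ n, our checker uses O(1) registers, raises no false alarms, and misses any given wrong result with probability O(2⁻ᵏ n log n). Its expected cost on a correct result is O(n/k) word operations, which is optimal. The exceptions are overflows and rare hard-to-round cases, which cost at most a logarithmic factor more.*

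## 1 Introduction

This paper asks how small an error a narrow checker can detect in a floating point unit (FPU). We consider addition, subtraction, multiplication, division, and square root.

Our starting point is reduced precision checking, introduced for adders [1] and multipliers [2] and extended to a complete FPU by Zhang, Nathan, and Sorin [3]. The FPU has $n$ fraction bits, and the checker computes on numbers truncated to $k$ fraction bits. An integer discrepancy, *Diff*, is compared with the range of values that error-free execution can produce. An error escapes if it leaves *Diff* inside that range.

Earlier work has three limitations. First, the ranges in [3] are longer than necessary. Second, RPC cannot see errors in the low-order bits, and after cancellation it can miss very large relative errors. Third, reaching the low-order bits has been expensive. Kito, Akimoto, and Takagi [4] detect multiplication errors larger than one unit in the last place (ulp), but they use a truncated multiplier array of $\Theta(n^2)$ size. An ordinary residue check is cheaper, but it needs the bits that rounding discards.

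Our contributions are as follows.

- We shorten the range of *Diff* for all five operations, with the same checker inputs and assumptions as [3]. The new lengths are optimal for $4\le k\le n-3$.
- For $2\log_2(n+2)\le k\le n$, we give a randomized checker that reads the operands and the rounded result in $O(n/k)$ steps of $k$-bit arithmetic. Under rounding to nearest, it detects with high probability any finite result that is off by $\frac12+2^{-k}$ ulp or more. For normal numbers and $k=\Theta(\log n)$, it can be built from $O(n\log\log n)$ gates.
- We extend this checker to detect any wrong result with high probability, in every rounding mode. The expected cost on correct results stays $O(n/k)$ outside overflows and hard-to-round cases. An untrusted hint of $O(\log n)$ bits removes both exceptions.

The first result applies directly to 32-bit hardware. The cost bounds in the other two are asymptotic, and we report no hardware measurements.

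## 2 Background and Notation

### 2.1 Floating Point Format

We use an IEEE-754-style binary format with $n\ge6$ fraction bits. The operands are $A$ and $B$, the true result is $\hat C$, and the FPU returns $C$. For real $x>0$, let $e(x)=\lfloor\log_2x\rfloor$. For finite $C\ge0$, let

$$\mathrm{ulp}(C)=2^{\max(e(C),\,e_{\min})-n},$$

where $e_{\min}$ is the least normal exponent and $e(0)=-\infty$.

Signs are checked separately, so we work with magnitudes. The **rounding interval** $I(C)$ is the set of positive reals that round to $C$ in the current mode. It is unbounded only when $C$ is the value returned on overflow. Its positive finite endpoints are the **breakpoints** of $C$.

A breakpoint is $C$, a neighbor of $C$, or the midpoint of $C$ and a neighbor, with the exponent range extended at the overflow threshold. It therefore has at most $n+2$ significant bits. If $I(C)$ is bounded, its length is at most $\mathrm{ulp}(C)$, and each breakpoint is at least $\mathrm{ulp}(C)/2$.

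### 2.2 RPC Notation

For $1\le k\le n$, put $u=2^{-k}$, $v=2^{-n}$, and $\tau=v/u$. Let $x^H$ be $x$ truncated to $k$ fraction bits. The **index** of $x>0$ is

$$\iota(x)=2^k\left(e(x)+x\,2^{-e(x)}-1\right),$$

a scaled form of Mitchell's piecewise linear logarithm [5]. Up to the exponent bias, $\lfloor\iota(x)\rfloor=\iota(x^H)$ is the integer formed by the exponent and fraction bits of $x^H$.

As in [3], the checker forms a sum or product $P$ and compares it with one of the full-precision numbers, $V$.

| FPU operation | $P$ | $V$ |
|---|---|---|
| $A\times B\to C$ | $A^HB^H$ | $C$ |
| $A\div B\to C$ | $C^HB^H$ | $A$ |
| $\sqrt B\to C$ | $(C^H)^2$ | $B$ |
| $A+B\to C$ | $A^H+B^H$ | $C$ |
| $A-B\to C$, with $A>B$ | $C^H+B^H$ | $A$ |

The checker of [3] rounds $P$ to nearest. Ours truncates it, after subtracting a constant in the case of square root:

$$\mathit{Diff}=\lfloor\iota(V)\rfloor-\lfloor\iota(P)-\sigma\rfloor,\qquad 
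\sigma=\begin{cases}3\tau/2&\text{for square root,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

### 2.3 Full-Result Checkers

A **full-result checker** has $O(1)$ registers of $k$ bits and read-only access to $A$, $B$, and $C$. In one **step** it reads $k$ consecutive input bits or performs one word operation. The word operations are addition, subtraction, multiplication with a two-word result, shifts, comparison, bitwise logic, and counting leading zeros.

For these checkers we use the parameters

$$N=n+2,\quad \beta=2^k,\quad m=\lceil N/k\rceil,\quad \varepsilon=5N2^{-k},\quad \ell=\lfloor\log_2m\rfloor+4.$$

We assume that $2\log_2N\le k\le n$ and that an exponent fits in $O(1)$ words. In particular, $\beta\ge64$ and $2\le m\le\beta/2$.

The checker holds a uniformly random $k$-bit prime $p$ and a precomputed reciprocal. Reduction modulo $p$ then takes $O(1)$ steps [6]. We do not count this one-time setup. The checker is assumed fault-free, and the operands and the FPU's output must be independent of $p$. Otherwise the error is arbitrary. We check result values, not status flags or NaN payloads.

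## 3 The New Bounds and Their Challenges

Sections 5–7 prove the first result.

**Theorem 1.** *Let $1\le k\le n$. Suppose that the FPU rounds to nearest, the operands and result are normal, and neither unit overflows or underflows. In error-free execution, the quantity Diff in Eqn. (1) lies in $[0,1]$ for addition and subtraction, and in $[0,3]$ for multiplication, division, and square root.*

*For $4\le k\le n-3$, no shorter interval is possible for any of the five operations. This holds even if $\lfloor\iota(P)-\sigma\rfloor$ is replaced by an arbitrary integer function of the truncated numbers from which $P$ is formed.*

Call a correct result with bounded $I(C)$ **hard** if $0<|\hat C-T|<2^{-k}\mathrm{ulp}(C)$ for a breakpoint $T$ of $C$. Sections 8 and 9 prove the second result.

**Theorem 2.** *Assume the model of Section 2.3, with any IEEE rounding mode and any operands. Addition and subtraction can be checked exactly and deterministically in $O(m)$ steps. Multiplication, division, and square root have the following checkers.*

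*(a) The **fast checker** applies whenever $I(C)$ is bounded. It takes $O(m)$ steps and never rejects a correct result. If $\hat C$ is at distance at least $2^{-k}\mathrm{ulp}(C)$ from $I(C)$, it rejects with probability at least $1-\varepsilon$.*

*(b) The **exact checker** never rejects a correct result, and it rejects each wrong result with probability at least $1-\ell\varepsilon$. On a correct result it takes $O(m\log m)$ expected steps, and only $O(m)$ unless the result is hard or $I(C)$ is unbounded. On a wrong result it may take $O(m^2)$ steps to confirm the alarm.*

*(c) The **hinted checker** takes $O(m)$ steps and receives $2\lceil\log_2(2m)\rceil$ extra bits from the FPU. Every correct result has a hint with which it is always accepted. Each wrong result, with any hint independent of $p$, is rejected with probability at least $1-\varepsilon$.*

Parts (b) and (c) amount to an allowable range of $[0,0]$, measured at the precision of the FPU. Three difficulties shape the proofs.

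### 3.1 Challenge #1: Exponent Boundaries

The numbers $P$ and $V$ may have different exponents, in which case their fractions are misaligned. The concavity of $\iota$ lets us treat these cases together with the ordinary ones.

### 3.2 Challenge #2: Truncation Hides Errors

Let $k\le n-2$. Consider the correct operation $(1+u/2)-1\to u/2$ and the erroneous operation $(1+v)-1\to u/2$. They have the same $A^H$, $B^H$, and $C^H$. A checker that sees only these numbers and raises no false alarms must accept both. Yet the second result is too large by a factor of $2^{n-k-1}$, which is $32768$ for $n=23$ and $k=7$. A guarantee like Theorem 2 therefore requires reading the low-order bits.

### 3.3 Challenge #3: Rounding Is an Inequality

Residues test equations, whereas $\hat C\in I(C)$ is a pair of inequalities. To pass from one to the other, we use an integer that is small whenever $C$ is correct and whose residues are cheap to compute. One residue recovers its value, and a second tests that it really is small.

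## 4 Axioms

Following the terminology of [3], we collect five consequences of the format. In Sections 4–7, rounding is to nearest and the exponent range is treated as unbounded. A *float* is a number with $n$ fraction bits. Since $\iota(2x)=\iota(x)+2^k$, scaling $P$ and $V$ by the same power of two does not change *Diff*.

The function $\iota$ is continuous and has slope $1/(u2^e)$ on $[2^e,2^{e+1}]$. These slopes decrease, which gives the first axiom.

**Axiom 1:** If $0<x\le y$, then $0\le\iota(y)-\iota(x)\le(y-x)/(u2^{e(x)})$.

Rounding is monotone and moves $\hat C$ by at most $v2^{e(\hat C)}/2$. Together with Axiom 1, this gives the second.

**Axiom 2:** $C\le(1+v/2)\hat C$ and $\iota(C)\le\iota(\hat C)+\tau/2$.

The float that follows a float $V$ is $V+v2^{e(V)}$, which exceeds $(1+v/2)V$. So if $P\le(1+v/2)V$, the float $P^H$ is at most $V$.

**Axiom 3:** If $V$ is a float and $0<P\le(1+v/2)V$, then $\lfloor\iota(P)\rfloor\le\lfloor\iota(V)\rfloor$.

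Next let $a,b\in[1,2)$ be multiples of $u$, and let $0\le\theta<1$. Then

$$(a+\theta u)(b+\theta u)-ab=\theta u\,(a+b+\theta u).$$

If $ab<2$, then $a+b\le1+ab<3$. Hence $a+b\le3-u$, and the last factor is less than 3. If $ab\ge2$, that factor is less than 4 and the slope of $\iota$ is at most $1/(2u)$. Axiom 1 now gives the following in both cases.

**Axiom 4:** $\iota\big((a+\theta u)(b+\theta u)\big)\le\iota(ab)+3\theta$, with strict inequality if $\theta>0$.

Finally, let $0<b\le a$ have $k$ fraction bits, with $a\in[1,2)$. Write $x^+=x+u2^{e(x)}$ for the next number with $k$ fraction bits, and put $S=u\lfloor(a+b)/u\rfloor$. The number $(a+b)^H$ is a multiple of $u$, so $(a+b)^H\le S\le a+b$. Both $b$ and $u$ are multiples of $b^+-b$. Thus $b^+$ is at most the first multiple of $u$ above $b$, which is $S-a+u$.

**Axiom 5:** $\lfloor\iota(S)\rfloor=\lfloor\iota(a+b)\rfloor$ and $a^++b^+\le S+2u$.

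The optimality arguments below assume $4\le k\le n-3$, so that $u\le1/16$ and $v\le u/8$. Each gives two correct operations with identical checker inputs. If their values of $\lfloor\iota(V)\rfloor$ differ by $d$, every valid range for *Diff* contains at least $d+1$ integers.

## 5 RPC for Multiplication

### 5.1 Bounds on *Diff*

Scale $A$ and $B$ into $[1,2)$. The float $P^H$ is at most $\hat C$, so monotonicity gives $C\ge P^H$. Hence $\mathit{Diff}\ge0$.

Truncation removes at most $u-v=(1-\tau)u$ from each operand. By Axioms 2 and 4,

$$\iota(C)\le\iota(P)+3(1-\tau)+\tau/2<\iota(P)+3.$$

Taking floors gives $\mathit{Diff}\le3$.

### 5.2 Optimality

The product $(1+u)\cdot\frac74=\frac74+\frac{7u}4$ is exact, and it has $C^H=\frac74+u$. The same truncated operands occur in

$$\left(1+\tfrac{15u}8\right)\left(\tfrac74+\tfrac{7u}8\right)>\tfrac74+\tfrac{133u}{32}>\tfrac74+4u.\tag{2}$$

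Here $C^H\ge\frac74+4u$. Since $\frac74+4u\le2$, the two indices differ by at least 3.

> **Summary:** For multiplication, *Diff* lies in $[0,3]$, and four values are necessary. The range in [3] is $[-1,3]$.

## 6 RPC for Division and Square Root

Scale so that $C\in[1,2)$, and put $\theta=1-\tau/2$. Then

$$\hat C\le C+v/2\le C^H+\theta u.\tag{3}$$

### 6.1 Division

Scale $B$ into $[1,2)$ as well, adjusting $A$ accordingly. We have $A=\hat CB$ and $B\le B^H+\theta u$. Eqn. (3) and Axiom 4 give $\iota(A)<\iota(P)+3$, so $\mathit{Diff}\le3$. Axiom 2 gives $P\le CB\le(1+v/2)A$, so $\mathit{Diff}\ge0$ by Axiom 3.

For optimality, take

$$(A,B)=\left(\tfrac74+\tfrac{7u}4,\ \tfrac74\right)\qquad\text{and}\qquad(A,B)=\left(\tfrac74+4u,\ \tfrac74+\tfrac{7u}8\right).$$

The first quotient is $1+u$. The second is below the float $1+\frac{15u}8$ by Eqn. (2). It is above $1+u$ because

$$(1+u)\left(\tfrac74+\tfrac{7u}8\right)=\tfrac74+\tfrac{21u}8+\tfrac{7u^2}8<\tfrac74+4u.$$

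Both operations have $C^H=1+u$ and $B^H=\frac74$, while the indices of $A^H$ differ by 3.

### 6.2 Square Root

Here $B=\hat C^2$. Eqn. (3) and Axiom 4 give

$$\iota(B)<\iota(P)+3\theta=(\iota(P)-\sigma)+3,$$

so $\mathit{Diff}\le3$.

For the lower bound it suffices to prove $\iota(P)-\iota(B)\le\sigma$, and we may assume $P>B$. Rescale so that $\hat C\in[1,2)$. Then

$$P-B\le(\hat C+v/2)^2-\hat C^2=v(\hat C+v/4).$$

Since $\hat C/2^{e(B)}<\sqrt2$, Axiom 1 yields $\iota(P)-\iota(B)\le\tau(\sqrt2+v/4)<3\tau/2$.

For optimality, first take $B=\frac{25}{16}-v$. It exceeds $(\frac54-\frac v2)^2$, so $C=\frac54$. Next take $B=\frac{25}{16}+2u$, whose root lies between the floats $\frac54$ and $\frac54+\frac{7u}8$. Both operations have $C^H=\frac54$, while $B^H$ equals $\frac{25}{16}-u$ in one and $\frac{25}{16}+2u$ in the other.

> **Summary:** For division and square root, *Diff* lies in $[0,3]$, and four values are necessary. The range in [3] is $[-1,3]$.

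## 7 RPC for Addition/Subtraction

Let $a\ge b$ be the two summands of $P$, scaled so that $a\in[1,2)$. Define $S$ as in Axiom 5.

### 7.1 Addition of Magnitudes

As in Section 5.1, $C\ge P^H$, so $\mathit{Diff}\ge0$. The operand that truncates to $a$ is at most $a^+-v$, and the other is less than $b^+$. Thus $\hat C<S+2u-v$. We apply Axioms 1 and 2 in two cases.

- If $S<2$, then $\iota(C)<\iota(S)+(2-\tau)+\tau/2<\iota(S)+2$, and $\iota(S)$ is an integer.
- If $S\ge2$, then $\iota(C)<\iota(S)+(1-\tau/2)+\tau/2=\iota(S)+1$.

In both cases $\lfloor\iota(C)\rfloor\le\lfloor\iota(S)\rfloor+1$, so $\mathit{Diff}\le1$.

### 7.2 Subtraction of Magnitudes

Now $A=\hat C+B$. Axiom 2 gives $P\le C+B\le(1+v/2)A$, so $\mathit{Diff}\ge0$ by Axiom 3.

Monotonicity of rounding gives $\hat C<(C^H)^+$, and also $B<(B^H)^+$. Hence $A<S+2u$. If $S<2$, then $\iota(A)<\iota(S)+2$ with $\iota(S)$ an integer. If $S\ge2$, then $\iota(A)<\iota(S)+1$. Either way, $\mathit{Diff}\le1$.

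### 7.3 Optimality

The exact sums

$$1+\tfrac12=\tfrac32\qquad\text{and}\qquad\left(1+\tfrac{7u}8\right)+\left(\tfrac12+\tfrac u4\right)=\tfrac32+\tfrac{9u}8$$

have the same truncated summands, and the indices of their truncated totals differ by 1. Read as subtractions, the same two equations cover Section 7.2.

> **Summary:** For addition and subtraction, *Diff* lies in $[0,1]$, and two values are necessary. The range in [3] is $[-1,1]$. This completes the proof of Theorem 1.

## 8 Checking the Full Result

We now adopt the model of Section 2.3, with any rounding mode and the actual exponent range.

The standard prescribes the result directly when an operand is zero, infinite, or NaN, and for the square root of a negative number. We check these cases in $O(m)$ steps. In all other cases we reject if $C$ is NaN, has the wrong sign, or has an empty rounding interval. Section 8.1 covers the sign of a sum and exact zero sums. What remains is to compare $\hat C$ with at most two breakpoints. Equality is accepted or rejected according to the rounding mode.

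A breakpoint need not be stored. Apart from the fixed overflow threshold, its integer significand is $2^iM+j$, where $M$ is the integer significand of $C$, $i\in\{0,1,2\}$, and $j\in\{-1,0,1\}$. One scan finds where the carry or borrow stops. Further scans find the leading bits of subnormal numbers. After these $O(m)$ steps, any $k$ consecutive bits of an operand or breakpoint are available in $O(1)$ steps.

### 8.1 Addition and Subtraction

We need the sign of a sum of at most three signed numbers: the two operands and a breakpoint. In base $\beta$, each occupies at most $m+1$ consecutive digit positions.

Start with $D=0$ and scan downward from the highest occupied position. At each position, replace $D$ by $\beta D$ plus the signed sum of the digits there. The unread digits contribute less than 3 in absolute value, in units of the current position. So as soon as $|D|\ge3$, the sign is known and we stop.

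When $D=0$, jump to the next occupied position, or report zero if there is none. When $D\ne0$, an unoccupied position makes $|D|\ge\beta$ and ends the scan. Thus the scan takes $O(m)$ steps, and $|D|\le5\beta$ throughout.

Without the breakpoint, the same scan finds the sign of $\hat C$ or shows that it is zero. This proves the first assertion of Theorem 2.

### 8.2 A Common Residual

For the other three operations, fix a breakpoint $T$ and define the **residual** $R=XY-Z$ from the following table.

| Operation | $(X,Y,Z)$ | $R$ | $\lambda$ |
|---|---|---|---|
| multiplication | $(A,B,T)$ | $\hat C-T$ | $1$ |
| division | $(T,B,A)$ | $B(T-\hat C)$ | $B$ |
| square root | $(T,T,B)$ | $(T+\hat C)(T-\hat C)$ | $T$ |

The sign of $R$ decides the comparison of $\hat C$ with $T$.

If $I(C)$ is bounded, let $W$ be the power of two with $W\le\lambda\,\mathrm{ulp}(C)<2W$. We always have $|R|\ge\lambda|\hat C-T|$. If $C$ is correct, then $|\hat C-T|\le\mathrm{ulp}(C)\le2T$, and so $T+\hat C\le4T$. Therefore

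$$C\text{ is correct}\ \Longrightarrow\ |R|<8W,\tag{4}$$

$$|\hat C-T|\ge2^{-k}\mathrm{ulp}(C)\ \Longrightarrow\ |R|\ge W/\beta.\tag{5}$$

Scale $X$ and $Y$ by powers of two so that they are integers in $[2^{N-1},2^N)$. Scale $Z$, $R$, $\lambda$, and $W$ by the product of the two factors. Eqns. (4) and (5) are unaffected.

If $Z\notin[2^{2N-2},2^{2N})$, its exponent already determines the sign of $R$. All three checkers use that sign without further work. In the remaining case $Z$ is an integer, because it has at most $N$ significant bits. From now on we may assume that $X,Y<\beta^m$ and $Z<\beta^{2m}$ are integers.

### 8.3 Cutting the Residual

Let $x_i$ and $y_i$ be the base-$\beta$ digits of $X$ and $Y$, taken to be zero outside $0\le i<m$. For a **cut** $s\in\{0,\dots,2m\}$, define the integer

$$D_s=\sum_{i=0}^{m-1}x_i\left\lfloor Y\beta^{i-s}\right\rfloor-\left\lfloor Z\beta^{-s}\right\rfloor.\tag{6}$$

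This is the discrepancy that a truncated multiplier would find if it dropped all partial products below digit position $s$. Put $G=m\beta$, so that $G\le\beta^2/2$. We call the cut $s$

- **large** if $D_s\notin J=[-\beta^5/2,\ \beta^5/2)$;
- **weak** if $s\ge1$ and $|D_s|<G$;
- **decisive** otherwise.

**Lemma 1.**

1. *At a decisive cut, $R$ and $D_s$ have the same sign, or both are zero.*
2. *If $|R|<8\beta^{s+4}$, then $s$ is not large. If $|R|\ge\beta^{s+2}$, then $s$ is not weak.*
3. *The cut $2m$ is weak. If $s$ is weak, then $s-1$ is not large.*

*Proof.* Removing the floors in Eqn. (6) gives $R\beta^{-s}$. It raises the sum by at most $m(\beta-1)$ and the last floor by less than 1. Hence

$$|R\beta^{-s}-D_s|<G.$$

Also $D_0=R$, and part 1 follows. Part 2 follows from $8\beta^4+G<\beta^5/2$ and $\beta^2-G\ge G$.

For part 3, every floor in $D_{2m}$ is zero. If $s$ is weak, then $|R|<2G\beta^s\le\beta^{s+2}$, so part 2 applies to $s-1$. ∎

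### 8.4 Probing a Cut

The integer $D_s$ can involve $\Theta(m^2)$ digit products, but its residues are much cheaper. We use an integer version of a recurrence from polynomial product verification [7, 8].

**Lemma 2.** *There is a procedure, called a probe, that takes $O(m)$ steps and either reports that $s$ is large or reports a value for $D_s$. If $s$ is not large, the report is always right. If $s$ is large, the report is wrong with probability at most $\varepsilon$.*

*Proof.* The numbers $Y_i=\lfloor Y\beta^{i-s}\rfloor$ satisfy

$$Y_{i+1}=\beta Y_i+y_{s-i-1}.\tag{7}$$

Work modulo $q$, where $q$ is $\beta^5$ or $p$. Horner's rule gives $Y_0$ and $\lfloor Z\beta^{-s}\rfloor$ in $O(m)$ steps. Eqn. (7) then gives each $Y_i$ in turn, while we accumulate $\sum x_iY_i$. Thus $D_s\bmod q$ takes $O(m)$ steps and $O(1)$ registers.

The probe computes the unique integer $d\in J$ with $d\equiv D_s\pmod{\beta^5}$. If $d\equiv D_s\pmod p$, it reports the value $d$. Otherwise it reports that $s$ is large. When $s$ is not large, $d=D_s$ and the report is right.

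When $s$ is large, a wrong report requires $p$ to divide the nonzero integer $(D_s-d)/\beta^5$, which does not depend on $p$. Both terms of Eqn. (6) lie in $[0,2^{2N})$, so this integer is less than $2^{2N}$ in absolute value. It therefore has at most $2N/(k-1)$ prime divisors with $k$ bits.

Rosser and Schoenfeld [9] proved that $(x,2x]$ contains at least $3x/(5\ln x)$ primes for $x\ge21$. Taking $x=2^{k-1}$ bounds the probability by

$$\frac{2N}{k-1}\cdot\frac{5(k-1)\ln2}{3\cdot2^{k-1}}=\frac{20\ln2}{3}\,N2^{-k}<\varepsilon.\qquad∎$$

A reported value also classifies the cut as weak or decisive. Using $r$ independent primes replaces $\varepsilon$ by $\varepsilon^r$, at $r$ times the cost.

## 9 Error Detection Coverage

### 9.1 The Fast Checker

For each breakpoint, probe the single cut

$$s_0=\max\left(0,\ \lfloor\log_\beta W\rfloor-3\right).$$

This is a valid cut. Indeed, $\lambda T$ equals $Z$ or $XY$, so $W\le2\lambda T<2\beta^{2m}$. The checker rejects if a probe reports a large cut, or if an obtained sign places $\hat C$ outside $I(C)$. Otherwise it accepts.

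Suppose that $C$ is correct. Since $W<\beta^{s_0+4}$, Eqn. (4) and Lemma 1 show that $s_0$ is not large. Every report and every obtained sign is then right, so the checker accepts for every $p$.

Suppose instead that $\hat C$ lies outside $I(C)$, at least $2^{-k}\mathrm{ulp}(C)$ beyond a breakpoint $T$. If $s_0\ge1$, then $W\ge\beta^{s_0+3}$, and Eqn. (5) gives $|R|\ge\beta^{s_0+2}$. So $s_0$ is not weak, which also holds by definition if $s_0=0$. The cut is therefore large or decisive, and a right report causes rejection. Lemma 2 proves Theorem 2(a).

### 9.2 The Exact Checker

For each breakpoint, probe the cut $0$. If $I(C)$ is bounded, probe $s_0$ next. Stop at the first cut reported to be decisive.

If neither is, bisect, starting from $L=-1$ and $U=2m$. While $U-L>1$, probe $s=\lfloor(L+U)/2\rfloor$ and act on the report:

- if $s$ is large, set $L=s$;
- if $s$ is weak, set $U=s$;
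- if $s$ is decisive, return the sign.

Accept if the signs place $\hat C$ in $I(C)$. If they do not, or if a bisection ends without a sign, compute the signs deterministically and use that verdict. To do so, form the column sums of $XY-Z$ from low to high, keeping only a signed carry and a flag for nonzero digits. This takes $O(m^2)$ steps and $O(1)$ registers. A correct result is thus never rejected.

**Detection.** Suppose that all reports are right. Then $U$ is always weak, and $L$ is either $-1$ or large. We cannot reach $U=L+1$: since $U\ge1$, the cut $L=U-1$ would be large, contrary to Lemma 1. So the bisection finds a decisive cut. It starts with $2m$ candidates and uses at most $\lfloor\log_2m\rfloor+2$ probes. With the two initial probes, the total is at most $\ell$.

The sequence of cuts visited under right reports does not depend on $p$. By Lemma 2 and a union bound over that sequence, the search returns the true sign except with probability $\ell\varepsilon$. A wrong $C$ fails the comparison at some breakpoint. It is therefore accepted with probability at most $\ell\varepsilon$.

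**Cost on a correct result.** The probes take $O(m\log m)$ steps. Suppose further that $I(C)$ is bounded and the result is not hard. At each breakpoint, either $R=0$ and the cut $0$ is decisive, or Eqns. (4) and (5) both apply and $s_0$ is decisive. No bisection occurs, so the probes take $O(m)$ steps.

The deterministic computation runs with probability at most $2\ell\varepsilon$. Since $\ell\le2k$ and $km<2N$,

$$\ell\varepsilon m\le20N^22^{-k}\le20.$$

Its expected cost is therefore $O(m)$. This proves Theorem 2(b).

### 9.3 The Hinted Checker

The FPU supplies one cut in $\{0,\dots,2m-1\}$ for each breakpoint. The checker probes those cuts that it needs. It accepts only if they are reported decisive and the signs place $\hat C$ in $I(C)$.

A correct FPU supplies $s=0$ if $R=0$, and $s=\max(0,\lfloor\log_\beta|R|\rfloor-2)$ otherwise. This cut is decisive by Lemma 1, so the checker always accepts. A wrong result can be accepted only if the probe at a violated breakpoint gives a wrong report. For any fixed hint, that has probability at most $\varepsilon$.

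> **Summary:** The fast checker narrows the tolerance to $2^{-k}$ ulp beyond the rounding interval. The exact and hinted checkers remove it. This completes the proof of Theorem 2.

## 10 Time and Area Overheads

### 10.1 Time

The bound $O(m)$ is optimal for any checker that has no false alarms and detects even the errors of Theorem 2(a) with probability $1/2$. Take an operation with $\hat C=C=1$, and fix its hint if there is one. Flipping any of the top $n-1$ fraction bits of $C$ produces such an error. Until the checker reads the flipped bit, it behaves as it does on the correct input. So on the correct input it must read each of these bits with probability at least $1/2$. That takes at least $(n-1)/(2k)$ expected steps.

Appendix A shows that hard results have frequency $O(2^{-k})$ when one operand has a uniformly random fraction. This holds for any fixed exponents that keep the operands and results normal and $I(C)$ bounded. On such inputs, the exact checker takes $O(m+2^{-k}m\log m)=O(m)$ steps on average.

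We do not know whether the factor $\log m$ can be removed in the worst case without a hint. For $k=\Theta(\log n)$, recomputation by fast Fourier transform also takes $O(m\log m)$ steps, but it uses $\Theta(m)$ words of workspace. On hard results, our gain over that method is in workspace only.

### 10.2 Area

Let $\mathsf M(k)\ge k$ be the gate count of a $k$-bit multiplier. For normal $A$, $B$, and $C$, the fast checker can be built as a combinational circuit with $O(m\,\mathsf M(k))$ gates. The prime and its reciprocal are extra inputs.

To see this, note that the breakpoints cost $O(n)$ gates, and that $X$, $Y$, and $Z$ each have only $O(1)$ possible alignments. Moreover,

$$T/\mathrm{ulp}(C)\in[2^{N-3},2^{N-1}]\qquad\text{and}\qquad\lambda T\in[2^{2N-2},2^{2N}).$$

It follows that $2^{N-1}\le W\le2^{N+2}$, so $s_0$ has at most two possible values. We build a probe for each. With the cut fixed, every digit position in Lemma 2 is fixed, and the probe consists of $O(m)$ additions, multiplications, and selections on $O(k)$ bits.

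For $k=\lceil2\log_2N\rceil$, the miss probability is at most $5/N$. The circuit has $O(n\log n)$ gates with ordinary array multipliers. It has $O(n\log\log n)$ gates with the bound $\mathsf M(k)=O(k\log k)$ of Harvey and van der Hoeven [10].

## 11 Related Work

The closest work is that of Zhang, Nathan, and Sorin [3]. We take from it the integer comparison and the reverse checks for subtraction, division, and square root. Reduced precision checking has since been applied in software on GPUs [11] and in the relSpatz vector cluster [12]. For single precision, relSpatz tolerates four ulps of the narrow format, and it falls back to an exponent bound when cancellation is possible. The checker of Kito et al. [4] is deterministic and has a threshold of one ulp. Our fast checker has a smaller threshold and asymptotically smaller area, but it is randomized.

Residue checks with random moduli go back at least to Kaminski [13], and Blum and Wasserman [14] proposed them for processor arithmetic. Such checks test an exact integer identity. Lipetz and Schwarz [15] describe residue checking of FPUs, and Zhang et al. point out that a residue checker that takes rounding information from the FPU could miss errors in the rounding logic. Theorem 2(b) takes no such information. Drozd, Lobachev, and Hassonah [16] studied residue checking of truncated arithmetic units.

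The idea behind Eqn. (7), fingerprinting part of a product without forming it, comes from Giorgi's verification of polynomial middle products [7] and its extension with Grenet and Perret du Cray [8]. Polynomials have no carries or rounding, which our classification of cuts has to handle. Bisection with fingerprints is familiar from randomized protocols for comparing two integers [17]. Brönnimann et al. [18] recover signs from residues by a different method, using a full residue number system.

A recent preprint [19] gives an $O(n(\log n)^{1-\kappa})$ time bound for integer multiplication on a multitape Turing machine, with $\kappa=2^{-182}$. That bound still grows faster than the gate count in Section 10.2.

## 12 Conclusions

For normal numbers under rounding to nearest, RPC needs only two values of *Diff* for addition and subtraction, and four for multiplication, division, and square root. These counts are optimal for $4\le k\le n-3$. If the checker may read whole operands and use a random prime, words of logarithmic width suffice to detect any wrong result with high probability. Whether the hardest rounding cases can be checked in a linear number of steps without a hint remains open.

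## Appendix A: Frequency of Hard Results

Fix the rounding mode, the signs, and the exponents of normal operands. For multiplication and division, fix $B$ as well. Let the fraction of the remaining operand range over its $2^n$ values. For $k\ge6$, we show that at most $2^{n+12-k}$ of these values give a hard normal result. Describing such cases by congruences is standard in test generation [20].

We first record a counting fact. Let $b$ and $q\ge1$ be integers, and let $\Delta>0$. Among $q$ consecutive integers $t$, at most $2\Delta$ satisfy $bt\equiv r\pmod q$ for some integer $r$ with $0<|r|<\Delta$. Indeed, $r$ must be one of at most $2\Delta/g$ nonzero multiples of $g=\gcd(b,q)$, and each of these has $g$ solutions.

**Multiplication.** Scale $A$ and $B$ to integers in $[2^n,2^{n+1})$. Then $\mathrm{ulp}(C)\le2^{n+2}$, and each breakpoint $T$ is a multiple of $q=2^{n-2}$. For a hard result, $r=AB-T$ satisfies $r\equiv AB\pmod q$ and $0<|r|<2^{n+2-k}$. The range of $A$ consists of four blocks of length $q$. So at most $2^{n+5-k}$ values are hard.

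**Division.** With the same scaling, $C\in[\frac12,2]$ and $\mathrm{ulp}(C)\le2^{1-n}$, and $2^{n+3}T$ is an integer. For a hard result, $r=2^{n+3}(A-BT)$ satisfies $r\equiv2^{n+3}A\pmod B$ and $0<|r|<2^{n+5-k}$. The range of $A$ has length at most $B$. So at most $2^{n+6-k}$ values are hard.

**Square root.** Scale $B$ into $[1,4)$ by a power of four. Then $C\in[1,2]$, and $t=2^{n+2}T$ is a positive integer below $2^{n+4}$. Put $r=t^2-2^{2n+4}B$, so that $t^2\equiv r\pmod{2^{n+4}}$. Since $\hat C+T<5$ and $\mathrm{ulp}(C)\le2^{1-n}$, a hard result has

$$0<|r|<\Delta=2^{n+8-k}\le2^{n+2}.$$

The pair $(t,r)$ determines $B$, so it suffices to count pairs.

Write $t=2^jt'$ with $t'$ odd. Since $r\not\equiv0\pmod{2^{n+4}}$, we have $r=4^jr'$ with $r'$ odd, and $t'^2\equiv r'\pmod{2^{n+4-2j}}$. An odd residue has at most four square roots modulo a power of two. Each root gives $2^j$ values of $t'$ below $2^{n+4-j}$. For each $j$ there are at most $2\Delta/4^j$ choices of $r$. The number of pairs is thus at most

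$$\sum_{j\ge0}\frac{2\Delta}{4^j}\cdot4\cdot2^j=16\Delta=2^{n+12-k}.$$
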